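# Lower Bounds for the Ratio of an Arbitrary Estimator to the True Distribution Function

Claude

*Autonomous unpublished manuscript*

**Summary.** Wellner (1978) proved almost sure limit theorems for $F_n/F$ and $F/F_n$ on the set $\{F\ge a_n\}$. We ask how much can be gained by replacing the empirical distribution function $F_n$ by an arbitrary estimator of a continuous $F$. Put $c_n=na_n/\log\log n$. (1) For any sequence of right-continuous bands, either non-random functions of $F_n$ eventually stay in the bands a.s., or every estimator leaves them infinitely often a.s. for all densities outside a meagre set. (2) If $a_n\downarrow0$, $na_n\uparrow$ and $\liminf c_n>0$, a series test decides which error factors can be guaranteed, subject to one monotonicity condition on the factors. It shows that Wellner's constant for $c_n\uparrow\infty$ cannot be improved, and that both of his constants for $c_n=d$ can be; we find the best two-sided constant. (3) If $c_n\to0$, the best error factor has order $c_n^{-1/2}$. An analogue of (2) holds for quantiles.

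## 1. Introduction and Statement of Results

Let $X_1,X_2,\dots$ be independent with continuous distribution function $F$ and empirical distribution function $F_n$. The variables $\xi_i=F(X_i)$ are uniform on $(0,1)$, and their empirical distribution function $\Gamma_n$ satisfies $F_n=\Gamma_n\circ F$ a.s. We write $I$ for the identity, $\|g\|_a^1=\sup_{a\le t\le1}|g(t)|$, and
$$L_n=\log\log n,\qquad c_n=na_n/L_n,\qquad h(x)=x\log x-x+1 .$$
Monotonicity of a sequence is required only for large $n$.

Wellner (1978), extending results of Kiefer (1972), showed that $\|\Gamma_n/I-1\|_{a_n}^1\to0$ a.s. if $a_n\downarrow0$ and $c_n\to\infty$. When $c_n\uparrow\infty$ he obtained the rate
$$\limsup_{n\to\infty}\,(c_n/2)^{1/2}\,\|\Gamma_n/I-1\|_{a_n}^1=1\quad\text{a.s.}\tag{1}$$
For $c_n=d$ he proved that
$$\limsup_{n\to\infty}\|\Gamma_n/I\|_{a_n}^1=\beta_d',\qquad \limsup_{n\to\infty}\|I/\Gamma_n\|_{a_n}^1=1/\beta_d''\quad\text{a.s.}\tag{2}$$
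Here $\beta_d''<1<\beta_d'$ are the roots of $h=1/d$, with $\beta_d''=0$ for $d\le1$.

These results are exact for $F_n$, but they leave open what can be done with the same data. Is $c_n\to\infty$ needed by every estimator? Can the constants in (1) and (2) be lowered? Is the breakdown at $d=1$ unavoidable?

By an *estimator* we mean any sequence of Borel functions $T_n(x)=T_n(x;U,X_1,\dots,X_n)$ with values in $[0,1]$, where $U$ is an independent uniform variable. It need not be monotone in $x$ or symmetric in the observations. Its error factor is
$$R_n(T)=\operatorname*{ess\,sup}_{x:\,F(x)\ge a_n}\ \max\Big\{\frac{T_n(x)}{F(x)},\frac{F(x)}{T_n(x)}\Big\},$$
with the essential supremum taken under $F$. Our upper bounds also hold for the ordinary supremum.

An estimator may simply guess $F$, so a lower bound must allow exceptions. Let $\mathcal D$ be the complete metric space of probability densities on $\mathbb R$ with the $L^1$ distance. A statement holds *for generic $F$* if it holds for all densities outside a meagre subset of $\mathcal D$, which may depend on the estimator. By Baire's theorem it then holds on a dense set.

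The later work on (1) and (2) known to us concerns $F_n$ and its inverse. Examples are the series tests of Deheuvels (1986) for order statistics of rank $O(L_n)$, and the weighted laws of Einmahl (1992). Lower bounds for arbitrary estimators have come from two other directions. Dvoretzky, Kiefer and Wolfowitz (1956) proved that $F_n$ is asymptotically minimax, and Yu and Chow (1991) and Yu and Phadia (1992) proved that best invariant estimators are minimax at each fixed $n$. These theorems treat one sample size at a time. Farrell (1964) and Duchi and Haque (2024) treat all sample sizes together and show that a factor $L_n^{1/2}$ is unavoidable in estimating a fixed real parameter. The bounds of Duchi and Haque cover semiparametric models and are sharp up to constant factors. Here the level $a_n$ moves with $n$, and the lower bounds give the constant and the exact upper classes. To our knowledge they are new.

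We first state the exponential inequality on which the series tests rest. Let $A(n,a,\theta)$ be the event $[\Gamma_n(a)>\theta a]$ if $\theta>1$, and $[\Gamma_n(a)<\theta a]$ if $\theta<1$. Put
$$A^*(n,a,\theta)=\bigcup_{i\ge n}\ \bigcup_{a\le t\le1}A(i,t,\theta),\qquad y(n,a,\theta)=\frac{na\,h(\theta)}{1-a}.$$

**Lemma 1.** *For each $\Theta\ge2$ there are constants $C$ and $y_0$ with the following property. If $1/\Theta\le\theta\le\Theta$, $0<a\le1/(4\Theta)$, and $y=y(n,a,\theta)$ lies in $[y_0,n^{1/3}]$, then*
$$C^{-1}y^{-1/2}e^{-y}\le P(A(n,a,\theta))\le P(A^*(n,a,\theta))\le Cy^{-1/2}e^{-y}.$$

In this range Lemma 1 gives the true order of the probabilities bounded in Lemma 1 of Wellner (1978).

Our main tool applies to any almost sure bound expressed through a *band*. A band is a sequence of intervals $B_n(t)=[\ell_n(t),u_n(t)]$, where $\ell_n$ and $u_n$ are real right-continuous functions on $[0,1)$. No regularity in $n$ is assumed. We say that $T_n$ *leaves the band* if $\{x:T_n(x)\notin B_n(F(x))\}$ has positive $F$-measure.

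**Theorem 1.** *For every band exactly one of the following holds.*

(i) *There are non-random functions $g_n:\{0,\dots,n\}\to[0,1]$ such that, a.s. for all large $n$,*
$$g_n(n\Gamma_n(t))\in B_n(t)\quad\text{for all }0\le t<1 .$$

(ii) *Every estimator leaves the band infinitely often a.s. for generic $F$.*

In case (i) the estimator $g_n(nF_n)$ works for every continuous $F$. The best choice of $g_n(k)$ need not be $k/n$. To describe it for the ratio problem, define for $\lambda>1$
$$\Lambda(\lambda)=\frac{\lambda^2-1}{2\log\lambda}=\int_0^1\lambda^{2s}\,ds,\qquad H(\lambda)=h(\Lambda(\lambda))=\lambda^2h\big(\Lambda(\lambda)/\lambda^2\big).\tag{3}$$
The last equality follows from $\Lambda(\lambda)\log\lambda^2=\lambda^2-1$. Thus $H(\lambda)$ is the Chernoff information between the Poisson laws with means $1$ and $\lambda^2$.

We have $\lambda<\Lambda(\lambda)<\lambda^2$. The function $\Lambda$ increases and $\Lambda(\lambda)/\lambda^2$ decreases. The function $H$ increases from $0$ to $\infty$, with $H(\lambda)\sim(\lambda-1)^2/2$ as $\lambda\downarrow1$.

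**Theorem 2.** *Suppose $a_n\downarrow0$, $na_n\uparrow$ and $\liminf c_n>0$. Let $\lambda_n>1$ be such that $x_n\equiv na_nH(\lambda_n)/(1-a_n)\uparrow\infty$, and consider the series*
$$\sum_n n^{-1}x_n^{1/2}e^{-x_n}.\tag{4}$$

(i) *If (4) converges, then for every continuous $F$ the estimator*
$$T_n^*=\min\big\{1,\ \lambda_n\max\big(a_n,\ F_n/\Lambda(\lambda_n)\big)\big\}$$
*satisfies $R_n(T^*)\le\lambda_n$ for all large $n$ a.s.*

(ii) *If (4) diverges, then every estimator $T$ has $R_n(T)>\lambda_n$ i.o. a.s. for generic $F$.*

**Corollary 1.** *Suppose $a_n\downarrow0$ and $na_n\uparrow$. For every estimator $T$ the following lower bounds hold a.s. for generic $F$.*

(i) *If $\liminf c_n<\infty$, then $\limsup R_n(T)>1$.*

(ii) *If $c_n\to\infty$, then*
$$\limsup_{n\to\infty}\,(c_n/2)^{1/2}\operatorname*{ess\,sup}_{F\ge a_n}|T_n/F-1|\ge1 .$$

(iii) *If $c_n\to d\in(0,\infty)$, then $\limsup R_n(T)\ge\kappa_d$, where $\kappa_d>1$ solves*
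$$\frac{\kappa_d^2-1}{2\log\kappa_d}=\beta_d' .$$

*In case (iii), a suitable $T^*$ has $\limsup R_n(T^*)\le\kappa_d$ a.s. for every continuous $F$.*

*Remark 1.* By (i) and (ii), no estimator improves on Wellner's consistency condition or on the constant in (1). On the other hand $\kappa_d<\beta_d'<1/\beta_d''$, because $\Lambda(\lambda)>\lambda$ and $h(\lambda)>h(1/\lambda)$ for $\lambda>1$. So a single estimator lowers both constants in (2), and it has no breakdown at $d=1$.

At the precision of Theorem 2, the optimality of $F_n$ has a second threshold, at $na_n=L_n^3$.

**Corollary 2.** *Let $a_n$ be as in Theorem 2.*

(i) *If $\liminf na_n/L_n^3>0$, then $F_n$ may replace $T_n^*$ in Theorem 2(i).*

(ii) *If $na_n\le L_n^{3-\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then there are $\lambda_n$ as in Theorem 2 for which (4) converges, while the error factor of $F_n$ exceeds $\lambda_n$ i.o. a.s.*

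For $c_n\to0$ we obtain the best constant, but not a series test.

**Theorem 3.** *Suppose $a_n>0$ and $c_n\to0$. Every estimator has $\limsup c_n^{1/2}R_n(T)\ge1$ a.s. for generic $F$. For each $\varepsilon>0$, some estimator has $\limsup c_n^{1/2}R_n(T)\le1+\varepsilon$ a.s. for every continuous $F$.*

*Example 1.* Let $a_n=L_n/n$. The two constants in (2) are $e$ and $\infty$. The best two-sided factor is $\kappa_1\approx2.40$.

*Example 2.* Fix $\lambda>1$ and let $H(\lambda)\,na_n=L_n+\gamma\log L_n$. An estimator with $R_n\le\lambda$ eventually a.s. for every continuous $F$ exists if and only if $\gamma>3/2$.

*Example 3.* Let $a_n=1/n$. The error factor of $F_n$ is infinite infinitely often. The best possible order is $L_n^{1/2}$.

Finally we turn to quantiles. Here the lower bound already applies at the single level $a_n$.

**Theorem 4.** *Let $a_n$ be as in Theorem 2, and let $\lambda_n>1$ be such that $x_n\equiv na_nH(\lambda_n)/(\lambda_n(1-a_n))\uparrow\infty$.*

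(i) *If (4) converges, there are constants $\rho_n$ such that $Q_n(t)=F_n^{-1}(\rho_nt\wedge1)$ satisfies, for every continuous $F$ and a.s. for all large $n$,*
$$t/\lambda_n\le F(Q_n(t))\le\lambda_nt\quad\text{for all }a_n\le t\le1 .$$

(ii) *If (4) diverges, every sequence of real Borel statistics $Q_n=Q_n(U,X_1,\dots,X_n)$ has $F(Q_n)\notin[a_n/\lambda_n,\lambda_na_n]$ i.o. a.s. for generic $F$.*

*Remark 2.* These lower bounds concern estimation without assumptions on the density. A parametric family or a smoothness class may lie entirely in the exceptional set.

## 2. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line.

*Proof of Lemma 1.* All constants depend only on $\Theta$. Since $y\asymp na(\theta-1)^2$, both $na$ and $na|\theta-1|$ are at least $cy$. Put
$$\mathrm{kl}(p,a)=a\,h(p/a)+(1-a)\,h\big((1-p)/(1-a)\big).$$
Zubkov and Serov (2013) proved that, for $1\le k\le n-2$,
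$$\Phi(z_k)\le P(n\Gamma_n(a)\le k)\le\Phi(z_{k+1}),\qquad z_k=\operatorname{sgn}(k-na)\,\{2n\,\mathrm{kl}(k/n,a)\}^{1/2},$$
where $\Phi$ is the standard normal distribution function. From $h(1+s)=s^2/2+O(|s|^3)$ we get
$$n\,\mathrm{kl}(\theta a,a)=nah(\theta)+\frac{na^2h(\theta)}{1-a}+O(na^2|\theta-1|^3)=y+O(y^{3/2}n^{-1/2})=y+O(1).$$
Take $y_0$ large. For $|k-\theta na|\le4$, the derivative of $n\,\mathrm{kl}(k/n,a)$ in $k$ is then bounded, and $k-na$ has the sign of $\theta-1$. For $\theta>1$, Mills' ratio gives
$$P(n\Gamma_n(a)>\theta na-w)\asymp y^{-1/2}e^{-y},\qquad 0\le w\le2.\tag{5}$$
The same holds for $P(n\Gamma_n(a)<\theta na+w)$ if $\theta<1$. This proves the lower bound.

For the upper bound we use a reflection argument of Lévy's type twice. A sum $S$ of independent Bernoulli variables satisfies $P(S\ge\lfloor ES\rfloor)\ge\frac12$ and $P(S\le\lceil ES\rceil)\ge\frac12$ (Jogdeo and Samuels, 1968). Every hypergeometric variable is distributed as such a sum (Vatutin and Mikhailov, 1982).

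Let $\theta>1$, let $D\subset[a,1]$ be finite, and let $M\ge n$. Put
$$E=\bigcup_{n\le i\le M}\bigcup_{t\in D}A(i,t,\theta),\qquad E'=[\,n\Gamma_n(t)>(\theta n-1/a)t\text{ for some }t\in D\,].$$
Split $E$ according to the largest $i$, and then the largest $t$, for which $A(i,t,\theta)$ occurs. Each piece is determined by the unordered set $\{\xi_1,\dots,\xi_i\}$ and by $\xi_{i+1},\xi_{i+2},\dots$. Given these, $n\Gamma_n(t)$ is hypergeometric with mean greater than $\theta nt$. Since $t/a\ge1$, it follows that $P(E)\le2P(E')$.

Next split $E'$ according to the largest $t$. Given $\Gamma_n$ on $[t,1]$, the variable $n\Gamma_n(a)$ is binomial with mean $n\Gamma_n(t)a/t>\theta na-1$. Hence
$$P(E)\le4P(n\Gamma_n(a)>\theta na-2).$$
Let $M\to\infty$, let $D$ increase to a dense set, and use right-continuity and (5). For $\theta<1$, reverse the inequalities inside the events and the signs of the corrections. □

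The next lemma says that any statistic is nearly a function of ranks under some distribution. This idea is due to Yu and Chow (1991). We prove the form we need by Ramsey's theorem, whose use to obtain order invariance appears in Moran, Snir and Manber (1985).

**Lemma 2.** *Let $\phi_1,\dots,\phi_p$ be bounded Borel maps into a finite-dimensional normed space, with $\phi_i$ defined on the increasing $d_i$-tuples from an interval $(\alpha,\beta)$. For every $\varepsilon>0$ there are a density $q$ on $(\alpha,\beta)$ and values $\phi_i^0$ of $\phi_i$ such that*
$$E\|\phi_i(Z_i)-\phi_i^0\|\le\varepsilon,\qquad i=1,\dots,p,$$
*where $Z_i$ is an ordered sample of size $d_i$ from $q$.*

*Proof.* Let $s\ge d=\max d_i$. Divide the range of each $\phi_i$ into finitely many cells of diameter at most $\varepsilon/2$. By Ramsey's theorem there is an $r$ such that any $r$ points contain $s$ points on whose increasing tuples each $\phi_i$ stays in one cell.

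For almost every choice of the $r$ points, all their increasing tuples are Lebesgue points of the corresponding maps. Make such a choice, extract the $s$ points, and let $\phi_i^0$ be one of the values of $\phi_i$ on them. Let $q$ be uniform on the union of the intervals of radius $\gamma$ about the $s$ points.

With probability at least $1-d^2/s$ the sample falls into distinct intervals. Given which intervals these are, $Z_i$ is uniform on a cube centred at a Lebesgue point. As $\gamma\to0$, the upper limit of the expectation is therefore at most $\varepsilon/2+2\sup\|\phi_i\|\,d^2/s$. Take $s$ large and then $\gamma$ small. □

*Proof of Theorem 1.* If (i) holds, the estimator $g_n(nF_n)$ contradicts (ii). It remains to show that (ii) holds whenever (i) fails.

For an estimator $T$, let $p_N(f)$ be the probability, under the density $f$, that $T_n$ leaves the band for some $n\ge N$. Put
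$$\mathcal C(T,N)=\{f\in\mathcal D:p_N(f)\le1/8\}.$$

*Step 1: these sets are closed.* Let $Y_1,Y_2,\dots$ be a further independent sample from $f$. Then $p_N(f)$ is the supremum over $M$ of
$$P_f\big(T_n(Y_j)\notin B_n(F(Y_j))\text{ for some }N\le n\le M,\ j\le M\big).\tag{6}$$
If densities converge to $f$ in $L^1$, their finite product measures converge in total variation and their distribution functions converge uniformly. A right-continuous function has only countably many discontinuities, so $F(Y_j)$ is a.s. a continuity point of every $\ell_n$ and $u_n$. By Fatou's lemma (6) is lower semicontinuous in $f$. Hence so is $p_N$.

*Step 2: countably many of them contain all exceptional densities.* For a box $D\subset(0,1)\times\mathbb R^r$ with rational corners, define the estimator $T^D$ by running $T$ with $(U,X_1,\dots,X_r)$ replaced by a uniform point of $D$ generated from $U$.

Suppose that, under $f$, the estimator $T$ has positive probability of never leaving the band from time $N$ on. By Lévy's zero–one law, for some $r$ the conditional probability of this event given $(U,X_1,\dots,X_r)$ exceeds $15/16$ on a set of positive Lebesgue measure. By the density theorem, this set fills more than $15/16$ of some rational box $D$. Since $(15/16)^2>7/8$, we have $f\in\mathcal C(T^D,N)$.

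Thus (ii) holds if every $\mathcal C(T,N)$ has empty interior. We now suppose that one of these sets has an interior point, and deduce (i).

*Step 3: a family of densities inside $\mathcal C(T,N)$.* The interior contains a strictly positive density. Transforming the line by its distribution function, we may work on $(0,1)$ and assume that
$$p_N(f)\le1/8\quad\text{whenever}\quad\int_0^1|f-1|\le10\delta,\tag{7}$$
where $1/\delta\ge4$ is an integer. Fix $J=[\alpha,\beta)\subset[0,1)$ whose endpoints are multiples of $\delta$, with $0<\beta-\alpha\le3\delta$.

Take independent uniform variables $\zeta_1,\dots,\zeta_m$, $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$. Let $V<W$ be two order statistics of the $\zeta$'s with fixed ranks, except that $V=0$ if $\alpha=0$ and $W=1$ if $\beta=1$. Choose $m$ and the ranks so that
$$\Omega_0=[\,\alpha-\delta\le V\le\alpha,\ \ \beta\le W\le\beta+\delta\,]$$
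has probability at least $7/8$. For a density $q$ on $(\alpha,\beta)$, to be chosen below, put
$$f=\frac V\alpha\,1_{(0,\alpha)}+(W-V)\,q+\frac{1-W}{1-\beta}\,1_{(\beta,1)},$$
omitting any term whose interval is empty. On $\Omega_0$ we have $\int|f-1|\le2(W-V)\le10\delta$.

Let $F$ be the distribution function of $f$, and put $Y_j=F^{-1}(\eta_j)$. Define $X_i$ as follows:

- if $V<\xi_i<W$, then $X_i=F^{-1}(\xi_i)$;
- if $\xi_i<V$, then $X_i$ is a new independent uniform point of $(0,\alpha)$;
- if $\xi_i>W$, then $X_i$ is a new independent uniform point of $(\beta,1)$.

Given the $\zeta$'s, the $X_i$ and $Y_j$ are independent with density $f$, and $F(Y_j)=\eta_j$.

Fix $M\ge N$, and restrict the indices to $N\le n\le M$ and $j\le M$. If $V<\eta_j<W$, let $\tau_{nj}$ be $T_n(Y_j)$ rounded down to a multiple of $1/M$. Otherwise let $\tau_{nj}=0$. Put $B_n^M(t)=[\ell_n(t)-1/M,\,u_n(t)]$. By (7), for every $q$,
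$$P\big(\eta_j\in J\text{ and }\tau_{nj}\notin B_n^M(\eta_j)\text{ for some }n,j\big)\le\tfrac18+\tfrac18=\tfrac14 .\tag{8}$$

*Step 4: the choice of $q$.* Let $\Pi_{nj}$ be the relative order of the labelled points $V,W,\xi_1,\dots,\xi_n,\eta_j$. Consider a value $\pi$ for which $V<\eta_j<W$, and let $d(\pi)$ be the number of these points lying in $(V,W)$.

For $V<t<W$, the point $F^{-1}(t)$ is the $(t-V)/(W-V)$ quantile of $q$. So, given $\Pi_{nj}=\pi$, the images of those $d(\pi)$ points under $F^{-1}$ form an ordered sample $Z$ from $q$. Given all the $\zeta$'s, $\xi$'s and $\eta$'s, only $U$ and the new uniform points remain random. The conditional law of $\tau_{nj}$ is therefore $\nu_\pi(Z)$, where $\nu_\pi$ is a Borel map into the probability vectors on $\{0,1/M,\dots,1\}$. This map does not depend on $q$ or $j$. For the remaining values of $\pi$, the conditional law is the point mass $\nu_\pi^0$ at $0$.

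Apply Lemma 2 to the finitely many maps $\nu_\pi$, with the $\ell^1$ norm and $\varepsilon=1/(8M^2)$. This gives $q$ and fixed laws $\nu_\pi^0$.

Let $S_n(t)$ be the number of points among $\zeta_1,\dots,\zeta_m,\xi_1,\dots,\xi_n$ that are at most $t$. Let $\mathcal E_n$ be the σ-field generated by the unordered set of these $m+n$ points, by $\xi_{n+1},\xi_{n+2},\dots$, and by all the $\eta_j$. These σ-fields decrease with $n$.

The ranking of the $m+n$ labelled points is independent of $\mathcal E_n$. Moreover $\Pi_{nj}$ is a function of this ranking and of the $\mathcal E_n$-measurable variable $S_n(\eta_j)$. Consequently
$$E(\nu^0_{\Pi_{nj}}\mid\mathcal E_n)=\mu_{n,S_n(\eta_j)}$$
for certain non-random laws $\mu_{n,k}$. By Jensen's inequality,
$$E\,\big\|\mathcal L(\tau_{nj}\mid\mathcal E_n)-\mu_{n,S_n(\eta_j)}\big\|_1\le1/(8M^2).\tag{9}$$

*Step 5: medians.* Let $g_n^M(k)\in[0,1]$ be a median of $\mu_{n,k}$, and put
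$$G_{nj}=[\,\eta_j\in J,\ g_n^M(S_n(\eta_j))\notin B_n^M(\eta_j)\,].$$
Split $\bigcup G_{nj}$ into disjoint pieces $G_{nj}'$ according to the largest $n$, and then the smallest $j$, for which $G_{nj}$ occurs. Since the σ-fields decrease, $G_{nj}'\in\mathcal E_n$.

A law with a median outside an interval gives the complement of that interval mass at least $1/2$. Hence (9) gives
$$P\big(G_{nj}'\cap[\tau_{nj}\notin B_n^M(\eta_j)]\big)\ge\tfrac12P(G_{nj}')-1/(8M^2).$$
Summing over $n,j$ and using (8), we obtain $P(\bigcup G_{nj})\le3/4$.

Pass to a subsequence of $M$'s along which every $g_n^M(k)$ converges, say to $\bar g_n(k)$. By Fatou's lemma, with probability at least $1/4$ we have $\bar g_n(S_n(\eta_j))\in B_n(\eta_j)$ for all $n\ge N$ and all $\eta_j\in J$. The $\eta_j$ are a.s. dense, so right-continuity extends this to all $t\in J$. Thus the event
$$[\,\bar g_n(S_n(t))\in B_n(t)\text{ for all }t\in J\text{ and all large }n\,]$$
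has positive probability. It is invariant under finite permutations of $\zeta_1,\dots,\zeta_m,\xi_1,\xi_2,\dots$, so it has probability one by the Hewitt–Savage law.

Since $J\ne[0,1)$, on at least one side of $J$ there is positive probability of finding all the $\zeta$'s. On that event $S_n=n\Gamma_n+m'$ on $J$, for a fixed $m'\in\{0,m\}$. The $\zeta$'s are independent of the $\xi$'s. Therefore the functions $g_n^J(k)=\bar g_n(k+m')$ satisfy (i) for $t\in J$.

*Step 6: joining the intervals.* For $1\le i\le1/\delta$ let $J_i=[(i-2)\delta,(i+1)\delta)\cap[0,1)$. Put $g_n(k)=g_n^{J_i}(k)$, where $i$ is the least index with $k/n\in[(i-1)\delta,i\delta]$. By the Glivenko–Cantelli theorem, eventually $\|\Gamma_n-I\|_0^1<\delta$. From then on, the interval $J_i$ selected by $k=n\Gamma_n(t)$ contains $t$. This proves (i). □

For the series tests we use a subsequence of the kind introduced by Erdős (1942):
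$$n_1=16,\qquad n_{j+1}=\lceil n_j(1+1/L_{n_j})\rceil .$$
The next lemma assumes no monotonicity. This is needed because an estimator may favour either kind of error at each $n$.

**Lemma 3.** *Let $\mathcal N\subset\{n_j:j\ge1\}$, and let $E_n=A(n,t_n,\theta_n)$ for $n\in\mathcal N$. Suppose that $t_n\to0$, that $1/\Theta\le\theta_n\le\Theta$ for some $\Theta\ge2$, and that $y_n\equiv y(n,t_n,\theta_n)\asymp L_n$. If $\sum_{n\in\mathcal N}y_n^{-1/2}e^{-y_n}=\infty$, then $P(E_n\text{ i.o.})=1$.*

*Proof.* We first show that, for large $n\in\mathcal N$, every $m<n$, and every event $G$ determined by $\xi_1,\dots,\xi_m$,
$$P(G\cap E_n)\le Ce^{-c(1-m/n)L_n}\{P(G)+P(E_n)\}.\tag{10}$$
Put $\delta=1-m/n$. We may assume that $\delta$ is below a small fixed constant, since otherwise we can increase $m$ and decrease $c$.

The function $s\,h'(1+s)/h(1+s)$ exceeds $1$ by strict convexity, and tends to $2$ at $s=0$. It is thus at least $1+\gamma$, for some $\gamma\in(0,1]$, when $1/(2\Theta)\le1+s\le2\Theta$. Integrating gives
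$$h(1+\rho s)\ge\rho^{1+\gamma}h(1+s)$$
for $\rho\ge1$, provided $1+\rho s$ stays in this range.

Take $s=\theta_n-1$, $\varepsilon=\gamma/8$ and $\rho=(1-\varepsilon\delta)/(1-\delta)$, so that $m\rho+(n-m)\varepsilon=n$. If $E_n$ occurs, then either $A(m,t_n,1+\rho s)$ occurs, or the event $A(n-m,t_n,1+\varepsilon s)$ occurs for the sample $\xi_{m+1},\dots,\xi_n$.

The second event is independent of $G$. By Lemma 1 of Wellner (1978), its probability is at most
$$\exp\{-(n-m)t_nh(1+\varepsilon s)\}\le e^{-c\delta L_n}.$$
The exponent of the first event is $O(L_n)$, and
$$y(m,t_n,1+\rho s)\ge y_n(1-\delta)\rho^{1+\gamma}\ge y_n(1+\gamma\delta)(1-2\varepsilon\delta)\ge y_n(1+\gamma\delta/2).$$
By our Lemma 1, the first event has probability at most $Ce^{-c\delta L_n}P(E_n)$. This proves (10).

Suppose the conclusion fails. Then $P(E_n\text{ i.o.})=0$ by the Hewitt–Savage law, whereas $\sum P(E_n)=\infty$ by Lemma 1. Fix a large integer $K$. Keep only those $n_j\in\mathcal N$ with $j$ in one residue class mod $K$, chosen so that the sum still diverges. Discard finitely many more so that $P(\bigcup E_n)\le1/8$.

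Put $r_n=\lceil L_n^2\rceil$ and $G_n=\bigcup_{m\le n/r_n}E_m$. Form $r_n$ independent copies of $G_n$ from disjoint blocks of $\xi_1,\dots,\xi_n$, and let $\bar G_n$ be the fraction of them that occur. The event $E_n$ is symmetric in $\xi_1,\dots,\xi_n$, and $P(E_n)\ge e^{-CL_n}$. Hence, by Hoeffding's inequality, for large $n$,
$$P(G_n\cap E_n)=E(\bar G_n1_{E_n})\le\tfrac14P(E_n)+e^{-r_n/32}\le\tfrac13P(E_n).\tag{11}$$

Call $m,n\in\mathcal N$ a *close pair* if $n/r_n<m<n$. For close pairs $L_m\sim L_n$, and each index $n$ belongs to $O(L_n\log L_n)$ close pairs. If $m$ and $n$ are $i$ places apart in $\mathcal N$, then $n/m\ge1+iK/L_n$, so
$$(1-m/n)L_n\ge\tfrac12\min(iK,L_n).$$
Sum (10), with $G=E_m$, over the close pairs with $n\le M$. The total coefficient of each $P(E_n)$ is at most
$$C\sum_{i\ge1}e^{-ciK}+Ce^{-cL_n}L_n\log L_n .$$
This is at most $1/3$ if $K$ is large and enough initial indices have been discarded. Combining this with (11),
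$$1\ge\sum_{n\le M}P\Big(E_n\setminus\bigcup_{m<n}E_m\Big)\ge\frac13\sum_{n\le M}P(E_n).$$
Letting $M\to\infty$ gives a contradiction. □

*Proof of Theorem 2.* Let $x_n'$ be $x_n$ truncated to $[L_n/2,\,2L_n]$, and let $\lambda_n'$ correspond to $x_n'$ as $\lambda_n$ does to $x_n$. Write $\psi(x)=x^{1/2}e^{-x}$, which decreases for $x\ge1/2$.

If $x_n<L_n/2$ for infinitely many $n$, then at those $n$ the partial sums of (4), for $x$ and for $x'$, are at least $\psi(L_n/2)(\log n-C)$. Both series then diverge. Otherwise, for large $n$,
$$x_n'\le x_n,\qquad \psi(x_n)\le\psi(x_n')\le\psi(x_n)+\psi(2L_n),$$
and $\sum n^{-1}\psi(2L_n)<\infty$. So truncation does not affect convergence of (4), and in the convergent case $\lambda_n'\le\lambda_n$ eventually.

Since $x_n'$ is monotone and $\sum_{n_j\le n<n_{j+1}}n^{-1}\asymp1/L_{n_j}$, the series (4) converges if and only if
$$\sum_j(x_{n_j}')^{-1/2}\exp(-x_{n_j}')<\infty.\tag{12}$$
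Because $\liminf c_n>0$, the $\lambda_n'$ are bounded. Moreover
$$\lambda_n'-1\asymp c_n^{-1/2},\qquad a_n(\lambda_n'-1)L_n\to0 .\tag{13}$$

(i) Consider the block $n_j\le n<n_{j+1}$ for large $j$. Put $a=n_ja_{n_j}/n_{j+1}$, so that $a<a_n\le a(1+O(1/L_n))$ throughout the block. Let $\lambda=\lambda_i'$ be the smallest $\lambda_n'$ in the block, and put $\theta=\Lambda(\lambda)$. By (3) and (13), both of the events
$$A^*(n_j,a,\theta),\qquad A^*(n_j,\lambda^2a,\theta/\lambda^2)\tag{14}$$
have exponent $y=x_i'+O(1)\ge x_{n_j}'-O(1)$. By Lemma 1, (12) and Borel–Cantelli, a.s. they occur for only finitely many $j$.

Since $\Lambda(\lambda)$ increases and $\Lambda(\lambda)/\lambda^2$ decreases, it follows that a.s. for all large $n$,
$$\Gamma_n(t)\le\Lambda(\lambda_n)\,t\quad(a_n\le t\le1),\qquad \Gamma_n(t)\ge\Lambda(\lambda_n)\,t/\lambda_n^2\quad(\lambda_n^2a_n\le t\le1).$$
Let $t=F(x)\ge a_n$. The first inequality gives $T_n^*(x)\le\lambda_nt$. The second gives $T_n^*(x)\ge t/\lambda_n$ if $t\ge\lambda_n^2a_n$. For smaller $t$ we have $T_n^*(x)\ge\min(1,\lambda_na_n)\ge t/\lambda_n$.

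(ii) Use the band $B_n(t)=[t/\lambda_n,\lambda_nt]$ for $t\ge a_n$ and $B_n(t)=[0,1]$ for $t<a_n$. By Theorem 1 it suffices to rule out alternative (i) of that theorem. Suppose that it holds, and let $k_n$ be the largest $k$ with $g_n(k)\le\lambda_na_n$, or $-1$ if there is none.

For large $n$ we have $g_n(n\Gamma_n(a_n))\le\lambda_na_n$, while $g_n(n\Gamma_n(t))>\lambda_na_n$ for $\lambda_n^2a_n<t<1$. On this last interval, $n\Gamma_n(t)$ a.s. takes every value from $n\Gamma_n(\lambda_n^2a_n)$ to $n$. Hence, a.s. for all large $n$ with $\lambda_n^2a_n<1$,
$$n\Gamma_n(a_n)\le k_n<n\Gamma_n(\lambda_n^2a_n).\tag{15}$$

Let $\mathcal N$ consist of the large $n_j$ with $x_{n_j}\le2L_{n_j}$. The other $n_j$ contribute a finite amount to the series in (12), so that series diverges over $\mathcal N$. For $n\in\mathcal N$ we have $\lambda_n\le\lambda_n'$. Write $\lambda=\lambda_n'$ and $\theta=\Lambda(\lambda)$, and define
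$$E_n=\begin{cases}A(n,a_n,\theta)=[\,n\Gamma_n(a_n)>\theta na_n\,]&\text{if }k_n\le\theta na_n,\\[2pt] A(n,\lambda^2a_n,\theta/\lambda^2)=[\,n\Gamma_n(\lambda^2a_n)<\theta na_n\,]&\text{if }k_n>\theta na_n.\end{cases}$$
In either case $E_n$ is incompatible with (15), and its exponent is $x_n'+o(1)$ by (3) and (13). By Lemma 3, $E_n$ occurs i.o. a.s. This is a contradiction. □

*Proof of Corollary 1.* (i) Replacing $a_n$ by $a_n\vee(L_n/n)$ can only decrease $R_n$, so we may assume $c_n\ge1$. Choose $\lambda>1$ with $c_nH(\lambda)<1/4$ infinitely often, and take $x_n=2na_nH(\lambda)$. Then $\lambda_n\ge\lambda$ eventually. Also $x_n<L_n/2$ infinitely often, so (4) diverges.

(ii) Take $x_n=L_n$. Then (4) diverges and $\lambda_n-1\sim(2/c_n)^{1/2}$. If $R_n(T)>\lambda_n$, the essential supremum in (ii) exceeds $1-1/\lambda_n$.

(iii) The series (4) diverges for $x_n=L_n$ and converges for $x_n=L_n+2\log L_n$. In both cases $H(\lambda_n)\to1/d$, so $\Lambda(\lambda_n)\to\beta_d'$ and $\lambda_n\to\kappa_d$. □

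*Proof of Corollary 2.* (i) Each of $H(\lambda)$, $h(\lambda)$ and $h(1/\lambda)$ equals $\frac12(\lambda-1)^2(1+O(\lambda-1))$. By (13) and the hypothesis, $L_n(\lambda_n'-1)=O(1)$. We may therefore replace the events (14) by $A^*(n_j,a,\lambda)$ and $A^*(n_j,a,1/\lambda)$, changing the exponents only by $O(1)$. Outside these two events, the error factor of $F_n$ is at most $\lambda_n$ throughout the block.

(ii) Take $x_n=L_n+2\log L_n$, so that (4) converges. For bounded $\lambda>1$,
$$H(\lambda)-h(1/\lambda)\ge h(\lambda)-h(1/\lambda)=\int_1^\lambda(1-u^{-2})\log u\,du\ge c(\lambda-1)^3 .$$
By (13), $L_n(\lambda_n-1)\ge cL_n^{\varepsilon/2}$. Hence, for large $n$,
$$cL_n\le y(n,a_n,1/\lambda_n)\le x_n-cL_n^{\varepsilon/2}\le L_n .$$
The series in (12) diverges for $x_n'=L_n$, so Lemma 3 gives $\Gamma_n(a_n)<a_n/\lambda_n$ i.o. a.s. For such $n$, the inequality $\Gamma_n(t)<t/\lambda_n$ persists on an interval to the right of $a_n$. □

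*Proof of Theorem 3.* Put $\lambda_n=(d/c_n)^{1/2}$, so that $\lambda_n^2a_n=dL_n/n$.

First let $d<1$. The derivation of (15) used no regularity of $a_n$. So alternative (i) of Theorem 1, for the same band as before, would imply $\Gamma_n(dL_n/n)>0$ for all large $n$ a.s. This contradicts
$$\limsup_{n\to\infty}\ n\min_{i\le n}\xi_i\big/L_n=1\quad\text{a.s.}$$
(Kiefer, 1972; Robbins and Siegmund, 1972). Hence alternative (ii) holds. Letting $d\uparrow1$ along a sequence proves the lower bound.

Now let $d>1$ and $0<\gamma<d\beta_d''$. Since $v\beta_v'=\beta_v'/h(\beta_v')\to0$ as $v\to0$, we can fix $v>0$ with $v\beta_v'<\gamma$. Define
$$T_n(x)=\begin{cases}\min(1,\lambda_na_n)&\text{if }nF_n(x)\le\gamma L_n,\\ F_n(x)&\text{otherwise.}\end{cases}$$
By (2), a.s. for all large $n$,
$$n\Gamma_n(vL_n/n)<\gamma L_n<n\Gamma_n(dL_n/n).$$

Let $t=F(x)\ge a_n$. In the first case of the definition, $t\le\lambda_n^2a_n$, so the error factor at $x$ is at most $\lambda_n$. In the second case $t>vL_n/n$, so $\Gamma_n(t)/t$ is bounded by (2). In that case also $t/\Gamma_n(t)\le d/\gamma$ if $t\le dL_n/n$, and $t/\Gamma_n(t)$ is bounded by (2) for larger $t$. Since $\lambda_n\to\infty$, we obtain $c_n^{1/2}R_n(T)\le d^{1/2}$ eventually. □

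*Proof of Theorem 4.* The function $H(\lambda)/\lambda$ increases from $0$ to $\infty$. Indeed, it is the product of the increasing functions
$$\frac{\Lambda(\lambda)}{\lambda}=\frac{\sinh(\log\lambda)}{\log\lambda}\qquad\text{and}\qquad\frac{h(\Lambda(\lambda))}{\Lambda(\lambda)} .$$
We may therefore define $x_n'$ and $\lambda_n'$ as in the proof of Theorem 2, and both the criterion (12) and the estimates (13) remain valid.

(i) In block $j$ choose $a$, $\lambda$ and $\theta$ as before, and put $\rho_n=\rho=\theta/\lambda$. The events
$$A^*(n_j,a/\lambda,\theta),\qquad A^*(n_j,\lambda a,\theta/\lambda^2)$$
have exponents $x_i'+O(1)$, so a.s. they occur for only finitely many $j$. Suppose neither occurs. Let $n$ lie in the block and let $t\ge a_n>a$. Note that $F(Q_n(t))=\Gamma_n^{-1}(\rho t\wedge1)$.

The upper bound $F(Q_n(t))\le\lambda t$ is trivial if $\lambda t\ge1$. Otherwise it follows from $\Gamma_n(\lambda t)\ge\rho t$.

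For the lower bound, $\Gamma_n(s)\le\theta s<\rho t$ whenever $a/\lambda\le s<t/\lambda$. This gives $F(Q_n(t))\ge t/\lambda$ if $\rho t\le1$. If $\rho t>1$, then $F(Q_n(t))=\max_{k\le n}\xi_k$. This maximum is below $1/\lambda$ with probability $\lambda^{-n}\le\exp(-cn^{1/2})$, by (13), and hence only finitely often a.s. Since $\lambda\le\lambda_n$, (i) follows.

(ii) Put $T_n(x)=1\{x\ge Q_n\}$ and take the band
$$\ell_n(t)=1\{t\ge\lambda_na_n\},\qquad u_n(t)=1\{t\ge a_n/\lambda_n\}.$$
If $F(Q_n)\in[a_n/\lambda_n,\lambda_na_n]$, then $T_n$ does not leave this band. So it again suffices to rule out alternative (i) of Theorem 1.

Suppose that it holds. Let $k_n$ be the largest $k$ with $g_n(k)=0$, or $-1$ if there is none, and define $\mathcal N$ as before. Almost surely no $\xi_i$ equals any $a_n/\lambda_n$. The argument for (15) then gives, a.s. for all large $n\in\mathcal N$,
$$n\Gamma_n(a_n/\lambda_n)\le k_n<n\Gamma_n(\lambda_na_n).$$
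Write $\lambda=\lambda_n'\ge\lambda_n$ and $\theta=\Lambda(\lambda)$. Let $E_n=A(n,a_n/\lambda,\theta)$ if $k_n\le\theta na_n/\lambda$, and $E_n=A(n,\lambda a_n,\theta/\lambda^2)$ otherwise. Each $E_n$ is incompatible with the last display and has exponent $x_n'+o(1)$. By Lemma 3 these events occur i.o. a.s., a contradiction. □
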